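# Tight Regret Bounds on Every Network for Decentralized Online Integer Programs with a Coupling Cardinality Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $m$ agents who divide $K$ units of a resource in each of $T$ iterations before seeing their own objectives. The objectives are fixed in advance and are discretely concave, with marginal values in $[0,1]$. Karabulut, Ahmed and Nemhauser obtained expected regret $O(K\sqrt{T\log m})$ when all agents can exchange information between consecutive iterations. We place the agents on a known connected undirected graph $G$ and let information travel $r$ links per iteration. For every $G$, $r$, $K$ and $T$, we prove that the minimax expected regret is, up to universal constants,

$$K\min\Big\{T,\ \sqrt{T\big(\log m+\gamma_1(G)/r\big)}\Big\},$$

where $\gamma_1(G)$ is Talagrand's majorizing measure functional of the graph metric. The lower bound allows messages of any size. The matching algorithm uses only the links of one spanning tree, and each link carries at most three real numbers per iteration.

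## 1 Introduction

Agents who share a resource cannot react to their own data independently. If one agent takes an additional unit, another must give one up in the same iteration, and both decisions must rest on information that has reached both of them. This is harmless when the network is much faster than the sequence of decisions. In applications such as assigning ad slots or addresses across distant sites, the two speeds may be comparable.

We determine how much regret a given network forces. The answer is not determined by its size and diameter, or even by the orders of magnitude of its metric entropies. It is given by a functional from the theory of suprema of stochastic processes. We also show that larger messages, or links outside a well-chosen spanning tree, can improve the regret by at most a constant factor.

## 2 Problem Definition

We use the allocation problem of [7]. In iteration $t$, agent $i$ receives $K_i^t$ units, subject to

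$$\sum_{i=1}^m K_i^t=K,\qquad K_i^t\in\mathbf Z_+ . \tag{1}$$

It then observes item values $c_i^t\in[0,1]^{N_i}$ and earns $z_i^t(K_i^t)$, where

$$z_i^t(x)=\max\left\{(c_i^t)^{\mathsf T}x_i:\ \mathbf 1^{\mathsf T}x_i\le x,\ x_i\in\{0,1\}^{N_i}\right\}. \tag{2}$$

The class $\mathcal F$ of such functions places no restriction on $N_i$. Our lower bounds use $N_i=K$.

The agents are the vertices of a connected undirected graph $G=(V,E)$ with $m\ge2$. We write $d$ for its distance, $D$ for its diameter, and $B(i,s)$ for the closed ball of radius $s$ around $i$. Each iteration ends with $r\ge1$ communication steps. In a step, every agent may send a message to each neighbor. Thus $K_i^t$ can depend on $z_j^s$ only if

$$s<t\quad\text{and}\quad d(i,j)\le r(t-s). \tag{3}$$

The agents know $G$, $r$, $K$ and $T$. Before the first iteration they may perform any setup, including sharing random numbers.

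Karabulut, Ahmed and Nemhauser [7], building on Koolen et al. [8], apply exponential weights to the concave envelopes of (2) and round the result. Their expected regret is $O(K\sqrt{T\log m})$. Their protocol uses $O(m^2)$ messages per iteration and includes a multinode broadcast, which takes $\Theta(m)$ time on the ring, tree and mesh that they consider.

Weinberger and Ordentlich [16] handle a fixed delay by interleaving copies of an online algorithm. If the agents wait until each observation has reached everyone, this gives regret $O(K\sqrt{T\lceil D/r\rceil\log m})$. It is the best general bound that we can extract from earlier work. Van der Hoeven and Cesa-Bianchi [14] allow a different delay for each expert, but a single learner makes all decisions.

Wan et al. [15] and Yang et al. [17] bound the regret of decentralized online convex optimization in terms of a spectral gap, with matching lower bounds up to logarithmic factors. In their problem no constraint couples the agents' decisions. Lee and Zavlanos [10] have coupling constraints but allow a sublinear cumulative violation. Hierarchies of exponential weights on metric spaces appear in [3, 9], with bounds in terms of covering numbers.

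The functional that we need is

$$\gamma_1(G)=\min_{\mu}\max_{i\in V}\int_0^\infty\ln\frac1{\mu(B(i,s))}\,ds, \tag{4}$$

where $\mu$ ranges over probability measures on $V$. Its equivalence with trees of separated sets and with sequences of nets is known [12, 13, 6, 5]; see Borst et al. [2] for an account. We include a short proof of the version that we use.

Our contribution is a lower bound for each individual network, together with a matching algorithm that sends at most $2(m-1)$ messages per iteration. The gain in regret over the diameter bound is at most a factor $O(\sqrt{\log m})$, and it has this order on the ring. To our knowledge, the order of the minimax regret was not previously known for general networks.

Section 3 proves the lower bound and Section 4 gives the algorithm. Section 5 treats specific networks, including the leading constant for large binary trees. Section 6 extends the results to $\alpha$-regret.

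## 3 A Lower Bound for Deterministic and Randomized Algorithms

For a fixed sequence of objectives, let

$$\mathrm{OPT}=\max_{K^*}\sum_{t,i}z_i^t(K_i^*),\qquad \mathrm{ALG}=\sum_{t,i}\mathbf E\left[z_i^t(K_i^t)\right],$$

where $K^*$ ranges over the allocations satisfying (1). As in [7], the expected regret $R^E_{\mathcal A}(T)$ of an algorithm $\mathcal A$ is the supremum of $\mathrm{OPT}-\mathrm{ALG}$ over sequences in $\mathcal F$. Let $R^*(T)$ be its infimum over all algorithms satisfying (1) and (3).

We define the *separation depth* of a nonempty set $S\subseteq V$ recursively. It is $L(S)=0$ if $|S|=1$, and otherwise

$$L(S)=\max_{A,A'}\Big\{d(A,A')+\min\{L(A),L(A')\}\Big\}, \tag{5}$$

where $A,A'$ are disjoint nonempty subsets of $S$. It is monotone under inclusion. Put

$$L=L(V),\qquad Q=\lfloor\log_2m\rfloor+L/r .$$

Lemma 4 will show that $L=\Theta(\gamma_1(G))$.

**Lemma 1.** *If nonempty sets $A_1,\dots,A_q\subseteq S$ are pairwise at distance at least $s>0$, then*

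$$L(S)\ge s\lfloor\log_2q\rfloor+\min_kL(A_k).$$

*In particular, $L\ge D$ and $L\ge\lfloor\log_2m\rfloor$.*

*Proof.* Discard sets until $q$ is a power of two. If $q>1$, apply (5) to the union of the first half and the union of the second half, and use induction. □

The next lemma shows that distant agents cannot profit from fresh private information, even when it predicts their objectives perfectly.

**Lemma 2.** *Let $A_1,\dots,A_q$ satisfy $\lceil d(A_k,A_l)/r\rceil\ge s\ge1$ for $k\ne l$. Draw fresh independent fair bits $\theta_1,\dots,\theta_q$. Throughout a block of $s$ consecutive iterations, give every agent of $A_k$ exactly $K$ items of value $\theta_k$, and give all other agents the zero objective. Conditional on the objectives before the block, every algorithm earns at most $K/2$ in expectation in each iteration of the block.*

*Proof.* Fix an iteration of the block. By (3), the allocations in $A_k$ do not depend on $\theta_l$ for $l\ne k$. Let $X_k(\theta_k)$ be their total, averaged over the algorithm's randomness. The expected value earned is at most $\frac12\sum_kX_k(1)$. The algorithm must be feasible when all bits equal one, so $\sum_kX_k(1)\le K$. □

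We now repeat this construction along a tree of separated sets, as Ben-David et al. [1] do along a mistake tree.

**Theorem 1.** *For every $G,r,K,T$ and every algorithm $\mathcal A$ satisfying (1) and (3),*

$$R^E_{\mathcal A}(T)\ge\tfrac18K\min\{T,\sqrt{TQ}\}.$$

*Proof.* Define $L_r$ by (5) with $\lceil d/r\rceil$ in place of $d$. Then $L_r(V)\ge L/r$. The argument of Lemma 1 gives $L_r(V)\ge\lfloor\log_2m\rfloor$. Hence $L_r(V)\ge Q/2$.

Let $\ell=\min\{T,L_r(V)\}$, and let $n\ge1$ be an integer with $n\ell\le T$. We maintain a set $S$ and an integer $\ell'\le L_r(S)$, starting with $S=V$ and $\ell'=\ell$. While $\ell'>0$, run the following phase.

1. Take a pair $A,A'$ attaining $L_r(S)$, and put $s=\min\{\ell',\lceil d(A,A')/r\rceil\}$.
2. Play $n$ independent blocks of length $s$ from Lemma 2 on $A,A'$.
3. Replace $S$ by the set that received more ones, breaking ties arbitrarily. Replace $\ell'$ by $\ell'-s$.

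The invariant is preserved by (5). The values of $s$ sum to $\ell$, so the phases last $n\ell$ iterations. All later objectives are zero. By Lemma 2, the algorithm earns at most $K\ell n/2$ in expectation.

Any agent in the final set belongs to the winning set of every phase. For independent $X,X'\sim\mathrm{Bin}(n,1/2)$,

$$\mathbf E\max\{X,X'\}=\frac n2+\frac n2\binom{2n}{n}4^{-n}\ge\frac n2+\frac{\sqrt n}4 .$$

Each $s$ is determined before its phase begins. Giving all $K$ units to an agent in the final set therefore shows that, on average over the bits,

$$\mathbf E[\mathrm{OPT}]\ge K\ell\Big(\frac n2+\frac{\sqrt n}4\Big),\qquad \mathbf E[\mathrm{ALG}]\le K\ell\,\frac n2. \tag{6}$$

The sequence is independent of the algorithm's randomness, so some fixed sequence has regret at least $K\ell\sqrt n/4$.

Take $n=\lfloor T/\ell\rfloor\ge T/(2\ell)$. If $\ell=T$, the regret is at least $KT/4$. Otherwise it is at least $K\sqrt{TL_r(V)/32}\ge K\sqrt{TQ}/8$. □

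The proof uses only $K_i^t\ge0$ and $\sum_i\mathbf E[K_i^t]\le K$. It therefore also covers a divisible resource, and algorithms that satisfy the constraint in each iteration only in expectation.

## 4 An Optimal Decentralized Algorithm

### 4.1 Framework

We let nearby agents trade units quickly and distant groups trade slowly. Three tasks arise:

(a) to combine the different time scales without paying a separate $\sqrt T$ term for each;

(b) to find groups whose total delay cost is $O(Q)$;

(c) to fit all time scales on the same links.

A *hierarchy* is a rooted tree whose leaves are the agents. Its internal nodes are called clusters. Each cluster $v$ has an integer block length $b_v\ge1$, an integer lag $\lambda_v\ge1$, and a positive probability vector $\pi$ on its children. The block length of a cluster divides that of its parent. Block $k$ of $v$ consists of iterations $(k-1)b_v+1,\dots,kb_v$. The *cost* of the hierarchy is

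$$\Gamma=\max_{i\in V}\sum_{(v,u)}\lambda_vb_v\ln\frac1{\pi(u)}, \tag{7}$$

where the sum is over the parent–child pairs on the path from the root to $i$.

Figure 1 gives the framework, with step length $\eta>0$. It uses the interleaving of [16], the mix loss familiar from [4], and Madow's systematic sampling [11]. For a single cluster with $b_v=\lambda_v=1$ and uniform $\pi$, the weight update is that of [7].

> **Setup.** Draw $\xi$ uniformly from $[0,1)$. The root's interval is always $[\xi,\xi+K)$. For each child $u$ of a cluster $v$, set $w_u^k=\pi(u)$ for $k\le\lambda_v$. Write $Z_v^k=\sum_uw_u^k$.
>
> **Agent $i$ in iteration $t$.** Let $\omega_i^t$ be the length of its interval and $K_i^t$ the number of integers in it. After observing $z_i^t$, set the score
> $$y_i^t=g_i^t=z_i^t(\lfloor\omega_i^t\rfloor+1)-z_i^t(\lfloor\omega_i^t\rfloor).$$
>
> **Cluster $v$ in block $k$.**
> 1. Cut the interval of $v$ into consecutive half-open intervals, one for each child $u$, with lengths proportional to $w_u^k$.
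> 2. Let $\bar y_u$ be the average score of $u$ over the block. Set $w_u^{k+\lambda_v}=w_u^k\,e^{\eta\bar y_u}$.
> 3. For every $t$ in the block, set $y_v^t=\frac1\eta\ln\big(Z_v^{k+\lambda_v}/Z_v^k\big)$.

*Figure 1: The hierarchical framework.*

**Theorem 2.** *The allocations in Figure 1 satisfy (1). For every sequence in $\mathcal F$,*

$$\mathrm{OPT}-\mathrm{ALG}\le K\Big(\frac\Gamma\eta+\frac{\eta T}8\Big),\qquad \Big(1-\frac\eta2\Big)\mathrm{OPT}-\mathrm{ALG}\le\frac{K\Gamma}\eta. \tag{8}$$

*In particular, $\eta=\sqrt{8\Gamma/T}$ gives expected regret at most $K\sqrt{T\Gamma/2}$.*

*Proof.* The agents' intervals partition $[\xi,\xi+K)$, which proves (1). Their lengths and their offsets from $\xi$ do not depend on $\xi$. Hence $K_i^t\in\{\lfloor\omega_i^t\rfloor,\lceil\omega_i^t\rceil\}$, with mean $\omega_i^t$.

Let $\beta_i^t+g_i^tx$ be the line agreeing with $z_i^t$ at $\lfloor\omega_i^t\rfloor$ and $\lfloor\omega_i^t\rfloor+1$. By concavity it dominates $z_i^t$ on $\mathbf Z_+$, so $\beta_i^t\ge0$. Put $\beta=\sum_{t,i}\beta_i^t$ and $\hat g^t=\sum_i\omega_i^tg_i^t/K$. Then

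$$\mathrm{ALG}=\beta+K\sum_t\hat g^t,\qquad \mathrm{OPT}\le\beta+K\max_i\sum_tg_i^t. \tag{9}$$

Append zero objectives until the horizon is a multiple of the root's block length. Suppose cluster $v$ then has $n$ blocks. Since $Z_v^k=1$ for $k\le\lambda_v$, each child $u$ satisfies

$$\sum_ty_v^t=\frac{b_v}\eta\sum_{k=n+1}^{n+\lambda_v}\ln Z_v^k\ \ge\ \frac{b_v}\eta\sum_{k=n+1}^{n+\lambda_v}\ln w_u^k=\sum_ty_u^t-\frac{\lambda_vb_v}\eta\ln\frac1{\pi(u)}.$$

Summing along a path gives

$$\sum_ty_{\rm root}^t\ge\max_i\sum_tg_i^t-\Gamma/\eta. \tag{10}$$

For a node $v$, let $p^t(i\mid v)$ be the fraction of its interval held by agent $i$, and put

$$M_v^t=\frac1\eta\ln\sum_ip^t(i\mid v)\,e^{\eta g_i^t}.$$

We claim that the average of $y_v^t$ over any block of $v$ is at most the average of $M_v^t$. For an agent the two are equal in every iteration. For block $k$ of a cluster, consider

$$F(x)=\frac1\eta\ln\sum_u\frac{w_u^k}{Z_v^k}e^{\eta x_u}.$$

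This function is increasing and convex. The block is a union of blocks of each child cluster. With bars denoting averages over the block, induction and Jensen's inequality give

$$y_v^t=F\big((\bar y_u)_u\big)\le F\big((\bar M_u)_u\big)\le\overline{F\big((M_u^t)_u\big)}=\bar M_v .$$

This proves the claim, so (10) holds with $M_{\rm root}^t$ in place of $y_{\rm root}^t$. The appended iterations contribute zero to both sides of this inequality.

Since $g_i^t\in[0,1]$, Hoeffding's lemma and convexity of the exponential give

$$M_{\rm root}^t\le\hat g^t+\frac\eta8,\qquad M_{\rm root}^t\le\frac{e^\eta-1}\eta\,\hat g^t .$$

Together with (9), the first inequality gives the first part of (8). The second gives the other part, because $\beta\ge0$ and $1-\eta/2\le\eta/(e^\eta-1)\le1$. □

The term $\eta T/8$ is paid once, at the root, however deep the hierarchy is. This settles task (a).

### 4.2 The Spanning Tree

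We first turn the separation depth into a sequence of nets. The argument is Talagrand's greedy construction [13], in a recursive form in the spirit of [5].

**Lemma 3.** *One can compute in polynomial time nonempty sets $S_0,S_1,\dots\subseteq V$, eventually equal to $V$, such that $|S_n|<2^{4^n}$ and*

$$\sum_{n\ge0}4^nd(i,S_n)\le96L\qquad\text{for all }i\in V.$$

*Proof.* Let $j^*$ be the least integer with $4^{j^*}>D$. Set $\phi_{-1}=\phi_0=\phi_1=0$ on $V$. For $j=0,\dots,j^*$, do the following.

List the agents in nonincreasing order of $\phi_{j-1}$. Scan the list, adding an agent to $Y_j$ if its distance from every agent already in $Y_j$ is at least $4^j$. Let $\nu_j(i)$ be the first member of $Y_j$ at distance less than $4^j$ from $i$. It is no later than $i$ in the list. Let $Y_j(i)$ consist of the members of $Y_j\cap B(i,9\cdot4^j)$ that are no later than $\nu_j(i)$. Define

$$\ell_j(i)=\lfloor\log_2|Y_j(i)|\rfloor,\qquad \phi_{j+2}(i)=\phi_{j-1}(i)+\tfrac12\,4^j\ell_j(i).$$

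We claim that $\phi_j(i)\le L(B(i,4^j))$, which is clear for $j\le1$. The balls $B(x,4^{j-1})$ with $x\in Y_j(i)$ lie in $B(i,4^{j+2})$ and are pairwise at distance at least $\frac124^j$. By induction, each has separation depth at least $\phi_{j-1}(x)\ge\phi_{j-1}(i)$. Lemma 1 proves the claim for $j+2$. Summing over the three residue classes of $j$ modulo 3 gives

$$\sum_j4^j\ell_j(i)\le6L. \tag{11}$$

We now name agents by binary strings. The set $Y_{j^*}$ has one member, which is named by the empty string. Given $\nu_{j+1}(i)$, specify $\nu_j(i)$ by its rank among the members of $Y_j$ within distance $5\cdot4^j$ of $\nu_{j+1}(i)$. All these members lie in $B(i,9\cdot4^j)$, so the rank is at most $|Y_j(i)|$.

Encode a rank $\rho$ by Elias's prefix-free code of length $2\lfloor\log_2\rho\rfloor+1$, and concatenate the codewords. Each string names at most one agent, and $\nu_j(i)$ has a name of length at most

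$$a_j(i)=\sum_{k=j}^{j^*-1}(2\ell_k(i)+1).$$

By (11) and $4^{j^*}\le4D\le4L$,

$$\sum_j4^ja_j(i)\le\tfrac43\big(12L+\tfrac43L\big)\le18L.$$

Let $S_n$ be the set of agents that receive a name of length less than $4^n$. Then $|S_n|<2^{4^n}$.

Take the least $j$ with $a_j(i)<4^n$. If $j=0$, then $i=\nu_0(i)\in S_n$. Otherwise $d(i,S_n)<4^j$ and $a_{j-1}(i)\ge4^n$. In both cases,

$$d(i,S_n)\le4\sum_k4^k\,\mathbf 1[a_k(i)\ge4^n].$$

Multiplying by $4^n$ and summing gives at most $\frac{16}3\sum_k4^ka_k(i)\le96L$. □

From now on, let $\mu$ be the mixture that gives weight $2^{-n-1}$ to the uniform distribution on $S_n$. For $x\in S_{n+1}$,

$$\ln\frac1{\mu(x)}\le(n+2+4^{n+1})\ln2\le6\ln2\cdot4^n. \tag{12}$$

**Lemma 4.** $\ \frac{\ln2}2L\le\gamma_1(G)\le400L$.

*Proof.* For the upper bound, fix $i$ and an integer $0\le s<D$. Take the first $n$ with $d(i,S_n)\le s$. If $n=0$, the integrand in (4) is at most $\ln2$. Otherwise it is at most $6\ln2\cdot4^{n-1}$ by (12), and $s<d(i,S_{n-1})$. By Lemma 3 the integral is at most $(D+576L)\ln2\le400L$.

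For the lower bound, take any probability measure $\mu'$. Let $I(S)$ be the integral in (4) for $\mu'$, with the ball replaced by the $s$-neighborhood of $S$. For disjoint $A,A'\subseteq S$, the neighborhoods of $A$ and $A'$ lie in that of $S$, and they are disjoint when $s<d(A,A')/2$. The arithmetic–geometric mean inequality gives

$$\max\{I(A),I(A')\}\ge I(S)+\tfrac{\ln2}2\,d(A,A').$$

Descending from $V$ through optimal pairs in (5), we reach an agent with $I(\{i\})\ge\frac{\ln2}2L$. □

For a rooted spanning tree $H$, let $H_x$ be the set of descendants of $x$, including $x$. Let $\mathrm{path}(i)$ be the set of vertices on the path from $i$ to the root.

**Theorem 3.** *One can compute in polynomial time a rooted spanning tree $H$ of $G$, of height $h\le192L$, such that*

$$\sum_{x\in\mathrm{path}(i)}\ln\frac1{\mu(H_x)}\le800L\qquad\text{for all }i\in V. \tag{13}$$

*Proof.* Let $H^0$ consist of the single agent in $S_0$. Given $H^n$, fix a forest of shortest paths from all agents to the vertex set of $H^n$. Obtain $H^{n+1}$ by adding the forest paths that start in $S_{n+1}$. The process ends with a spanning tree $H$.

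Let $e_n(i)$ be the number of vertices of $\mathrm{path}(i)$ outside $H^n$. Let $x$ be the first vertex of this path in $H^{n+1}$. From $x$ the path follows a shortest route to $H^n$. Since $d(i,x)\le e_{n+1}(i)$ and $S_n\subseteq H^n$,

$$e_n(i)=e_{n+1}(i)+d(x,H^n)\le2e_{n+1}(i)+d(i,S_n).$$

Multiply by $4^n$ and sum. The first term on the right contributes at most half of the left side, so

$$\sum_n4^ne_n(i)\le192L.$$

The depth of $i$ is $e_0(i)$, which bounds the height.

The root contributes zero to (13). Every vertex of $H^{n+1}\setminus H^n$ has a descendant in $S_{n+1}$, and $\mathrm{path}(i)$ contains at most $e_n(i)$ such vertices. By (12), the sum in (13) is at most $6\ln2\cdot192L\le800L$. □

### 4.3 The Proposed Algorithm

Put $\sigma_j=2^jr$, and let $J$ be the least $j\ge1$ with $\sigma_j\ge h$. For a nonroot agent $x$, let $\mathrm{up}_j(x)$ be its nearest proper ancestor in $H$ whose depth is a multiple of $\sigma_j$. Let $\delta_j(x)\in\{1,\dots,\sigma_j\}$ be the number of tree edges between them. Set $\mathrm{up}_j(\text{root})=\text{root}$.

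For each agent $i$, define

$$u_0(i)=i,\qquad u_j(i)=\mathrm{up}_j(u_{j-1}(i))\quad(1\le j\le J).$$

The hierarchy has nodes $(u_j(i),j)$, and the parent of $(x,j-1)$ is $(\mathrm{up}_j(x),j)$. Level 0 consists of the agents, and level $J$ has a single cluster. Agent $x$ *hosts* the nodes $(x,j)$ and stores their weights. Children are ordered by a depth-first traversal of their hosts.

A cluster of level $j$ has block length $2^j$ and lag 6. At levels 1 and 2, $\pi$ is uniform. At level $j\ge3$, the probability of the child $(x,j-1)$ is proportional to $\mu(H_x)$.

Number the communication steps so that iteration $t$ contains steps $(t-1)r+1,\dots,tr$. Block $k$ of level $j$ then ends with step $k\sigma_j$. Put $\tau_j(k)=(k+\frac52)\sigma_j$.

For a nonroot agent $x$, let $C_j(x)$ be the set of children of $(\mathrm{up}_j(x),j)$ hosted in $H_x$. This set is empty if there is no such cluster. The intervals of its members are consecutive. Figure 2 gives the protocol.

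> For each $k\ge1$ and each level $j$ with $C_j(x)\ne\emptyset$:
> 1. In step $\tau_j(k)-\delta_j(x)$, send $\sum_{u\in C_j(x)}w_u^{k+6}$ to the parent of $x$ in $H$. Store the partial sums from which it was formed.
> 2. In step $\tau_j(k)+\delta_j(x)$, receive from that parent the endpoints of the interval assigned to $C_j(x)$ for block $k+6$.
> 3. Cut this interval in proportion to the stored partial sums, to be passed on in the next step.
>
> The host of a cluster adds the sums it receives, obtains the cluster's score, and starts the subdivision.

*Figure 2: The routine of a nonroot agent $x$.*

For example, let $r=1$ and let $x$ have depth 13. The hosts $u_1(x),u_2(x),u_3(x)$ have depths 12, 8 and 0. On the link from $x$ to its parent, even steps are reserved for level 1, steps congruent to 1 modulo 4 for level 2, and steps congruent to 7 modulo 8 for level 3.

**Theorem 4.** *The protocol in Figure 2 implements Figure 1. In each iteration, each link of $H$ carries at most one message toward the root, containing one real number, and at most one away from the root, containing two.*

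*Proof.* The intervals that a cluster assigns in its first six blocks depend only on $\xi$ and $\pi$. They are computed during setup. We check that all later data arrive in time.

*Upward messages.* A child of $x$ in $H$ with the same $\mathrm{up}_j$ sends its sum one step before $x$ does. Agent $x$ also needs the scores of the level-$(j-1)$ node that it hosts, if there is one. Its earliest sending time is $(k+\frac32)\sigma_j$.

For $j=1$, the scores are observed before step $k\sigma_1$. For $j\ge2$, they come from blocks $2k-1$ and $2k$ of level $j-1$. They are known before step

$$\tau_{j-1}(2k)=(k+\tfrac54)\sigma_j<(k+\tfrac32)\sigma_j.$$

Thus the host of each level-$j$ cluster knows $Z^{k+6}$ before step $\tau_j(k)$.

*Downward messages.* Each child of a level-$j$ cluster receives its interval for block $k+6$ by step $(k+\frac72)\sigma_j$. For $j=1$, this is before the block begins. For $j\ge2$, the block consists of blocks $2k+11$ and $2k+12$ of level $j-1$. The child starts distributing the first of these only after step

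$$\tau_{j-1}(2k+5)=(k+\tfrac{15}4)\sigma_j>(k+\tfrac72)\sigma_j.$$

*Congestion.* We have $\delta_j(x)\equiv\mathrm{depth}(x)\pmod{\sigma_j}$. If $x$ sends an upward message of level $j$ in step $s$, then $s+\mathrm{depth}(x)$ is an odd multiple of $2^{j-1}r$. This determines $j$, and then $k$. It also forces $s+\mathrm{depth}(x)$ to be divisible by $r$, which happens once per iteration. For downward messages, the same argument applies to $s-\mathrm{depth}(x)$. □

**Theorem 5.** *For every connected graph $G$ with $m\ge2$ and all $r,K,T\ge1$,*

$$\tfrac18K\min\{T,\sqrt{TQ}\}\le R^*(T)\le111\,K\min\{T,\sqrt{TQ}\},$$

*where $Q=\Theta(\log m+\gamma_1(G)/r)$. The protocol in Figure 2, with $\eta=\sqrt{8\Gamma/T}$, attains the upper bound.*

*Proof.* By Theorem 1 and Lemma 4, only the upper bound remains. We estimate (7) along the path to agent $i$. Levels 1 and 2 contribute at most $6(2+4)\ln m$.

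At a level $j\ge3$, the hosts of the children of a cluster lie $0$, $\sigma_{j-1}$ or $2\sigma_{j-1}$ edges below its host. Subtrees rooted at the same depth are disjoint. The child hosted by $x$ therefore has probability at least $\mu(H_x)/3$, and level $j$ contributes at most

$$6\cdot2^j\Big(\ln3+\ln\frac1{\mu(H_{u_{j-1}(i)})}\Big).$$

If $u_{j-1}(i)$ is the root, the second logarithm vanishes. Otherwise consider the segment of $\mathrm{path}(i)$ from $u_{j-2}(i)$ up to, but excluding, $u_{j-1}(i)$. Both depths are multiples of $\sigma_{j-2}$, so the segment has at least $\sigma_{j-2}=2^jr/4$ vertices. Each has its subtree contained in $H_{u_{j-1}(i)}$. These segments are disjoint for different $j$, so (13) gives

$$\sum_{j\ge3}2^j\ln\frac1{\mu(H_{u_{j-1}(i)})}\le\frac{3200L}r .$$

The choice of $J$ gives $\sum_{j=3}^J2^j\le4h/r\le768L/r$. Consequently,

$$\Gamma\le36\ln m+6\,(3200+768\ln3)\frac Lr\le24300\,Q. \tag{14}$$

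Theorems 2 and 4 bound the regret by $111K\sqrt{TQ}$. The regret never exceeds $KT$. □

## 5 Results for Specific Networks

By Theorem 5, the bound $O(K\sqrt{T\log m})$ of [7] is attainable for all $T$ exactly when $r=\Omega(L/\log m)$. We now evaluate $L$.

Let $P(s)$ be the largest number of agents that are pairwise at distance at least $s$. Then

$$\max_ss\lfloor\log_2P(s)\rfloor\le L\le\sum_{s=1}^D\log_2P(s). \tag{15}$$

The first inequality is Lemma 1. For the second, let $P_S(s)$ be the packing number within $S$, and take an optimal pair $A,A'$ in (5). We always have $P_S(s)\ge\sqrt{P_A(s)P_{A'}(s)}$. For $s\le d(A,A')$, we have $P_S(s)\ge P_A(s)+P_{A'}(s)$, which is at least twice this geometric mean. Taking logarithms and summing proves the inequality by induction.

### 5.1 Rings, Trees and Meshes

*Table 1: Orders of magnitude, with universal constants. The last column is the smallest $r$ that permits regret $O(K\sqrt{T\log m})$.*

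| Network | $L$ | Regret for $r=1$, $T\ge L$ | Steps per iteration |
|---|---|---|---|
| Complete graph | $\log m$ | $K\sqrt{T\log m}$ | $1$ |
| Ring | $m$ | $K\sqrt{Tm}$ | $m/\log m$ |
| Complete binary tree | $\log^2m$ | $K\sqrt T\log m$ | $\log m$ |
| $p$-dimensional mesh | $p^2m^{1/p}$ | $Kp\sqrt{Tm^{1/p}}$ | $p^2m^{1/p}/\log m$ |

The first row follows directly from (15). On the ring, $P(s)\le m/s$ for $s\le D$, so $\lfloor m/2\rfloor\le L\le m\log_2e$.

Suppose that $G$ has maximum degree $\Delta\ge2$, and put $s=\lfloor\frac12\log_\Delta m\rfloor$. If $s\ge1$, balls of radius $s-1$ have at most $\sqrt m$ agents, so $P(s)\ge\sqrt m$. Using Lemma 1 when $s=0$, we obtain in all cases

$$L=\Omega(\log^2m/\log\Delta).$$

Together with $L\le D\log_2m$, this gives the third row. It also shows that, for $r=1$, the bound of [7] requires degree $m^{\Omega(1)}$.

Finally, consider the mesh $\{1,\dots,n\}^p$ with $n\ge2$. Subcubes with $\lceil s/p\rceil$ points per side have diameter less than $s$. Hence $P(s)\le(2pn/s)^p$ for $s\le pn$, and $L=O(p^2n)$. Conversely, greedy selection and Hoeffding's inequality give at least $e^{p/8}$ corners that pairwise differ in more than $p/4$ coordinates. Hence $L=\Omega(p^2n)$.

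### 5.2 The Leading Constant on the Binary Tree

The constants in Theorem 5 are far apart. On binary trees the same methods give the sharp constant, if we drop the restriction on message size.

**Theorem 6.** *Let $G$ be the complete binary tree of height $h$, and let $r=1$. As $T\to\infty$, the lower and upper limits of $R^*(T)/(K\sqrt T)$ are both*

$$(1+o(1))\,h\sqrt{(\ln2)/2},$$

*where $o(1)$ tends to zero as $h\to\infty$.*

*Proof.* For the upper bound, make each subtree of height $k\ge1$ a cluster with block length 1 and lag $2k$. Its children are its top vertex, with probability $1/(h+1)$, and its two subtrees, which share the remaining probability equally.

Let the agents forward all values $g_i^t$. A cluster's weights depend only on the values of its members that are at least $2k$ iterations old, and every member knows these. Each agent can therefore compute its own interval. The cost is

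$$\Gamma\le\sum_{k=1}^h2k\Big(\ln2+\frac1h\Big)+2h\ln(h+1)=(1+o(1))h^2\ln2,$$

and Theorem 2 applies.

For the lower bound, put $a=\lfloor\sqrt h\rfloor$ and $q=2^a$. For $1\le k\le\lfloor h/a\rfloor$, put $s_k=2(h-ka+1)$. Then $\ell=\sum_ks_k=(1+o(1))h^2/a$.

Start with the whole tree. In phase $k$, the current subtree contains $q$ subtrees of height $h-ka$, whose leaf sets are pairwise at distance at least $s_k$. Play $n=\lfloor T/\ell\rfloor$ blocks of length $s_k$ from Lemma 2 on these sets, and move to a subtree that received the most ones. Use zero objectives after the last phase.

Let $\chi_q$ be the expected maximum of $q$ independent standard normal variables. By the central limit theorem and uniform integrability, the winner's expected count is $n/2+\chi_q\sqrt n/2+o(\sqrt n)$ as $n\to\infty$. The argument for (6) shows that the lower limit is at least $\chi_q\sqrt\ell/2$. Since $\chi_q=(1+o(1))\sqrt{2a\ln2}$, the result follows. □

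### 5.3 Metric Entropy Does Not Determine the Regret

Fix $n$. For $1\le k\le n$, let *star $k$* consist of $2^{4^k}$ paths of length $4^{n-k}$ from a common center. Form $G_1$ by identifying the centers of all $n$ stars. Form $G_2$ from star 1 by attaching a copy of star $k+1$ at every tip of every copy of star $k$.

Both trees have $D=\Theta(4^n)$ and $\log m=\Theta(4^n)$. Both also have $\log P(s)=\Theta(4^n/s)$ for $1\le s\le4^{n-1}$. To see this, suppose $4^{n-k-1}<s\le4^{n-k}$. The tips of star $k$ give $P(s)\ge2^{4^k}$. Conversely, the paths of stars $1,\dots,k+1$ can be cut into $2^{O(4^k)}$ pieces of diameter less than $s$. The later stars form at most $2^{O(4^k)}$ further such pieces.

Applying Lemma 1 at each stage gives $L(G_2)\ge2n4^n$.

On $G_1$, put mass $2^{-k-1}$ uniformly on the noncentral vertices of star $k$, and put the remaining mass on the center. For $i$ in star $k$ and an integer $s<4^{n-k}$, the integrand in (4) is at most

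$$O(4^k)+\ln\frac{4^{n-k}}{s+1}.$$

For larger $s$ it is at most $\ln2$. Hence $\gamma_1(G_1)=O(4^n)$, and $L(G_1)=O(4^n)$ by Lemma 4.

For $r=1$ and large $T$, the minimax regrets of the two trees therefore differ by a factor $\Omega(\sqrt{\log\log m})$. Neither side of (15) can replace $L$ in Theorem 5.

## 6 Generalization to $\alpha$-Regret

The expected $\alpha$-regret used in [7] is the supremum of $\alpha\,\mathrm{OPT}-\mathrm{ALG}$ over sequences in $\mathcal F$. For $\alpha<1$ it can be bounded independently of $T$, and the same parameter governs the bound.

**Theorem 7.** *Let $\alpha=1-\varepsilon$ with $0<\varepsilon\le1/4$. For every $G,r,K,T$, the minimax expected $\alpha$-regret is*

$$\Theta\Big(K\min\big\{T,\ \sqrt{TQ},\ Q/\varepsilon\big\}\Big),$$

*with universal constants. It is attained, up to a constant, by the protocol in Figure 2 with a suitable $\eta$.*

*Proof.* The $\alpha$-regret is at most the regret, so Theorem 5 gives the first two upper bounds. The third follows from (8) and (14) with $\eta=2\varepsilon$.

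For the lower bound, use (6) with

$$n=\min\big\{\lfloor T/\ell\rfloor,\ \lfloor1/(16\varepsilon^2)\rfloor\big\}\ge1.$$

Since $\varepsilon\sqrt n\le1/4$,

$$\alpha\,\mathbf E[\mathrm{OPT}]-\mathbf E[\mathrm{ALG}]\ge K\ell\Big(\frac{3\sqrt n}{16}-\frac{\varepsilon n}2\Big)\ge\frac{K\ell\sqrt n}{16}.$$

The last expression is $\Omega(K\min\{\sqrt{T\ell},\ell/\varepsilon\})$, and $\ell\ge\min\{T,Q/2\}$. □

## 7 Conclusions

We determined the minimax regret of online allocation under a coupling cardinality constraint, up to universal constants, on every connected undirected network and at every communication speed. The lower bound comes from a tree of separated sets. The matching algorithm runs all of its time scales on one spanning tree, with at most one message per link and direction in each iteration.

Three restrictions suggest further questions. The lower bound needs agents that can use all $K$ units, and we do not have a constant-factor characterization for smaller item counts. The protocol sends real numbers, and we have not studied the precision it requires. Finally, the construction uses each link in both directions, so directed networks would need a different argument.
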